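# A Superquadratic Lower Bound for the Coin Problem on Read-Once Contact Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The coin problem asks for the sign of the bias of independent coins that land heads with probability $\frac12+\beta$ or $\frac12-\beta$. Every algorithm needs $\Omega(\beta^{-2})$ coins. Deterministic read-once branching programs need $\Theta(\beta^{-3})$ nodes [Braverman-Garg-Zamir *FOCS*'21].

The oldest model for this task is the read-once contact network of Moore and Shannon. It is an undirected graph in which each coin switches one edge, and it accepts when two given vertices are connected. Networks with $O(\beta^{-2.99})$ edges suffice [Dubiner-Zwick *FOCS*'92]. To our knowledge, no lower bound beyond the statistical one was known.

We prove that $\Omega(\beta^{-2-c})$ edges are necessary, for a very small absolute constant $c>0$. In contrast, we show that nondeterministic read-once branching programs, in which a coin may label several edges, solve the problem with size $\beta^{-2-o(1)}$ and polylogarithmic width.

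The lower bound comes from a theorem on bond percolation in an arbitrary finite undirected graph with $m$ edges. If the edge probabilities are bounded away from $0$ and $1$, then the expected number of edges pivotal for connecting two vertices is $O(m^{1/2-c})$. As a consequence, at any fixed edge probability, two-terminal connection events are noise sensitive exactly when their largest influence tends to zero. A version with many terminals shows that, for bond percolation on $\mathbb Z^d$ in every dimension, the number of clusters per vertex is twice continuously differentiable on $(0,1)$.

## 1 Introduction

**The coin problem.** A device reads independent bits with mean $\frac12+\beta$ or $\frac12-\beta$, and must name the correct case with probability at least $2/3$. It has to read $\Omega(\beta^{-2})$ bits. We ask whether a read-once device can be as small as this statistical bound allows.

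Moore and Shannon [MS56] posed the question for networks of unreliable relays. A *read-once contact network* is an undirected graph with terminals $s,t$, in which every edge is controlled by its own input bit. It accepts if the edges that are switched on connect $s$ to $t$. On random inputs this is bond percolation. The question is therefore how sharp a percolation threshold can be on a graph with $m$ edges.

**Prior results.** Series-parallel networks are read-once formulas. Their optimal size is $\Theta(\beta^{-\alpha})$, where $\alpha=\log_{\sqrt5-1}2\approx3.27$ [Val84, Bop85, DZ97]. Braverman, Garg and Zamir [BGZ21] showed that deterministic read-once branching programs (ROBPs) do better, and that their optimal size is $\Theta(\beta^{-3})$. Consequently, on $n$ coins, width $O(\log n)$ suffices for $\beta\ge n^{-1/3+\epsilon}$, and polynomial width is needed for $\beta\le n^{-1/3-\epsilon}$.

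Their lower bound follows the single state that a deterministic program occupies. A network explores many paths at once, and it can beat the exponent $3$: Dubiner and Zwick [DZ92] constructed networks of size $O(\beta^{-2.99})$.

In the other direction, the probability of any event determined by $m$ bits has slope $O(\sqrt m)$ in the bias (see [MS56] and [Gri99, Section 2.5]). Majority attains this slope. We know of no earlier result that prevents a network from attaining it too.

| Model | Upper bound on size | Lower bound on size |
|---|---|---|
| Read-once formulas | $O(\beta^{-\alpha})$ [Val84] | $\Omega(\beta^{-\alpha})$ [Bop85, DZ97] |
| Deterministic ROBPs | $O(\beta^{-3})$ [BGZ21] | $\Omega(\beta^{-3})$ [BGZ21] |
| Nondeterministic ROBPs | $\beta^{-2-o(1)}$ **[New]** | $\Omega(\beta^{-2})$ (statistical) |
| Read-once contact networks | $O(\beta^{-2.99})$ [DZ92] | $\Omega(\beta^{-2-c})$ **[New]** |

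**New upper bound.** Suppose that a coin may label several edges of a layer, with either value. We show that nondeterminism then reaches the statistical exponent. On $n$ coins, width $O(\log^2n)$ detects the bias $n^{-1/2+\epsilon}$. So the threshold $n^{-1/3}$ of [BGZ21] moves to $n^{-1/2}$.

**New lower bound.** Our main result is that an undirected network of independent contacts misses the statistical bound by a polynomial factor, whatever its graph. The proof uses no planarity, symmetry or degree bound. It relies on the fact that the class of all graphs is closed under minors. This lets us iterate a constant-factor gain into a gain in the exponent, much as [BGZ21] iterate a constant-size gadget in their upper bound.

**Main theorems.**

**Theorem 1.1.** *For all sufficiently small $\beta$, the coin problem with bias $\beta$ is solved by a nondeterministic ROBP of width $O(\log^2(1/\beta))$ and length $\beta^{-2-O(1/\log\log(1/\beta))}$.*

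**Theorem 1.2.** *There is an absolute constant $c>0$ such that every undirected read-once contact network solving the coin problem with bias $\beta\le1/4$ has $\Omega(\beta^{-2-c})$ edges.*

We prove a stronger statement, with any number of terminals. Given a set $T$ of vertices, call an edge a *$T$-link* if, with that edge removed, its endpoints lie in two different open clusters that both meet $T$. The $\{s,t\}$-links are exactly the edges pivotal for connecting $s$ to $t$.

**Theorem 1.3.** *For every $\eta\in(0,\frac12)$ there are $C<\infty$ and $c\in(0,0.1]$ with the following property. Take a finite undirected multigraph with $m$ edges, and open the edges independently with probabilities in $[\eta,1-\eta]$. Then, for every set $T$ of $k$ vertices,*
$$\mathbb E[\text{number of $T$-links}]\le C\,k^{1/2+c}\,m^{1/2-c}.$$

The *influence* of an edge on an event is the probability that the edge is pivotal. A sequence of events is *noise sensitive* if, for each fixed $\epsilon>0$, the covariance of the event before and after resampling each edge with probability $\epsilon$ tends to zero.

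**Corollary 1.4.** *Fix $p\in(0,1)$. There are $C,c>0$ such that, for $p$-bond percolation on any finite undirected graph, the influences on the event $s\leftrightarrow t$ satisfy $\sum_e\mathrm{Inf}_e^{\,2-c}\le C$. A sequence of such events is noise sensitive if and only if $\max_e \mathrm{Inf}_e\to0$.*

**Corollary 1.5.** *Consider bond percolation on $\mathbb Z^d$, for any $d\ge2$. In parts 1 and 2, $p\in[\eta,1-\eta]$, the constant $c>0$ depends on $\eta$, and $C$ depends on $\eta$ and $d$.*

1. *The probability that the endpoints of a given edge lie in different clusters, each with at least $n$ vertices, is at most $Cn^{-1/2-c}$.*
2. *The probability that two given vertex sets are connected inside a box of side $R$ has derivative at most $CR^{d(1/2-c)}$ in $p$.*
3. *The number of clusters per vertex, $\kappa(p)=\mathbb E_p[1/|K_0|]$, is twice continuously differentiable on $(0,1)$. Here $K_0$ is the cluster of the origin.*

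The constant $c$ that we obtain is tiny. We do not determine the true exponent for contact networks, and the lower bound does not cover directed networks. Some restriction on reusing variables is necessary. With repeated literals, contact networks simulate branching programs, which compute majority in size $n\,\mathrm{polylog}\,n$ [ST97].

**Other Related Work.** The case $c=0$ of Theorem 1.3 is essentially the two-arm estimate of Aizenman, Kesten and Newman [AKN87, GGR88], in the "two-ghost" form due to Hutchcroft [Hut20]. We use their identity in Section 5.2. Cerf [Cer15] improved the exponent $1/2$ for critical site percolation on $\mathbb Z^d$ when arms are measured by distance. Part 1 of Corollary 1.5 measures them by volume.

Part 2 is a strict form of the finite-size scaling inequality of [CCFS86], which gives $R^{d/2}$. Regarding part 3, $\kappa$ was shown to be $C^1$ in all dimensions in [AKN87], and $C^2$ for $d=2$ in [Kes81]. Noise sensitivity was introduced in [BKS99] and proved there for planar crossings. On lattices where critical clusters are known to be polynomially unlikely to be large, exploration arguments give improvements of this kind. Theorem 1.3 needs no such input.

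Lemma 5.1 is a variant of the decision-tree inequality of [OS07]; see also [DM23]. Comparing nearby values of $p$ along an exploration goes back to [New86]. Induction through random restrictions is modeled on shrinkage arguments for formulas [Sub61, Hås98]. Counting through the Chinese remainder theorem appears in [ST97]. For the coin problem on small-width ROBPs, see also [BV10, BGW20].

## 2 Proof Overview

### 2.1 Overview of the Upper Bound

Let $S$ count the heads among $\beta^{-2}$ coins. The expectation of $e^{i\theta S}$, for $\theta\approx\beta$, differs by a constant between the two biases. This character factors into $b=o(\log(1/\beta))$ functions of the residues of $S$ modulo small primes. Hence some conjunction of $b$ tests on these residues has advantage $2^{-O(b)}=\beta^{o(1)}$.

A deterministic program would track all the residues together. A nondeterministic program recognizes the complement of the conjunction by guessing one prime. Valiant's formula then amplifies the advantage.

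### 2.2 Overview of the Lower Bound

**A recursion.** Let $I(m)$ be the largest expected number of pivotal edges in a network with $m$ edges. Leave each edge free with probability $\delta$, and reveal the others. Suppose that the revealed information singles out $\varepsilon\delta^2m$ free edges, the *candidates*, which contain half of the free pivotal edges. Fixing everything except the candidates gives another network, so
$$I(m)\le\tfrac2\delta\, I(\varepsilon\delta^2m).$$
If $\varepsilon$ is a small enough constant and $\delta$ is bounded below, this forces $I(m)=O(m^{1/2-c})$.

**Few edges join two large clusters.** Our candidates are the free edges that join two different revealed clusters of size at least about $n$. By [AKN87], such edges form an $O(n^{-1/2})$ fraction of all edges. This can be tight only if a constant fraction of the graph lies in clusters of size about $n$. That cannot happen at many scales together. Among $L$ dyadic scales, one improves the bound by a factor of at least $L^{5/8}$, up to constants. The improvement survives a change of $O(n^{-1/2})$ in the edge probabilities.

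**Most pivotal edges remain candidates.** Freeing edges might cut an endpoint of a pivotal edge off from its large cluster. We show that this is unusual for $\delta=(n\log n)^{-1/2}$. The logarithm costs a factor of about $L^{1/2}$, which is less than our gain.

The unusual edges cannot be ignored, since they could be the ones that matter for $s\leftrightarrow t$. We handle them with smaller values of $\delta$, using a second moment bound. That bound holds because the open pivotal edges of a connection lie in order along a path.

### 2.3 Outline of the paper

Section 3 gives definitions and standard facts. Section 4 proves Theorem 1.1. Section 5 proves Theorems 1.3 and 1.2. Appendix A derives the two corollaries.

## 3 Preliminaries

**Definition 3.1.** *A nondeterministic ROBP of length $n$ and width $w$ has layers $0,\dots,n$, each with at most $w$ nodes. Layer $0$ is a single start node and layer $n$ is a single accept node. Each edge from layer $i-1$ to layer $i$ is labeled with a value of $x_i$. The program accepts $x$ if some path from start to accept is consistent with $x$.*

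**Definition 3.2.** *A read-once contact network is an undirected multigraph with two terminals. Its edges are labeled by literals, and no variable is used twice. It accepts if the edges with true literals connect the terminals.*

An *$\eta$-network* is a finite loopless multigraph $G$ with a set $T$ of terminals and edge probabilities $p_e\in[\eta,1-\eta]$. Loops are never links, so excluding them loses nothing. We write $\omega$ for the random set of open edges, $\omega_e$ for the indicator of $e\in\omega$, and $\omega\pm e$ for $\omega$ with $e$ added or removed. A *cluster* is the vertex set of a component of $\omega$. Its volume is $\mathrm{vol}(K)=\sum_{v\in K}\deg(v)$. An edge *touches* $K$ if it has an endpoint in $K$. We write $\mathbb E[X;A]$ for $\mathbb E[X1_A]$.

Let $\Lambda(G,T)$ be the expected number of $T$-links.

**Observation 3.3.** *Fix the states of all edges outside a set $Q$. Contract the open ones, and delete the closed ones and all loops. The result is an $\eta$-network with at most $|Q|$ edges and at most $|T|$ terminals. Its links are exactly the $T$-links that belong to $Q$.*

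For any function $F$ of $\omega$ we have Russo's formula,
$$\frac{\partial}{\partial p_e}\mathbb E F=\mathbb E[F(\omega+e)-F(\omega-e)]=\frac{\mathbb E[F\cdot(\omega_e-p_e)]}{p_e(1-p_e)}.\tag{1}$$

An *exploration* reveals distinct edges one at a time, adaptively, and may use independent randomness. Let $\tau$ be the number of revealed edges, and let $h$ be the sum of $\omega_e-p_e$ over them. For $\lambda\in\mathbb R$ and $U>0$,
$$\mathbb E\,e^{\lambda h-\lambda^2\tau/8}\le1,\qquad \mathbb E[h^2;\tau\le U]\le U,\qquad \mathbb E[h^4;\tau\le U]\le U^2.\tag{2}$$
The first bound is Hoeffding's lemma applied at each step. The other two follow from Azuma's inequality for the martingale stopped after $\lfloor U\rfloor$ steps.

## 4 Coin Problem Upper Bound

### 4.1 A Weak Test

Let $q_1,\dots,q_b$ be the first $b$ primes, where $b$ is minimal such that their product $M$ is at least $4\pi/\beta$. Then $b=O(\log(1/\beta)/\log\log(1/\beta))$ and $\sum_jq_j=O(\log^2(1/\beta))$.

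**Lemma 4.1.** *For small $\beta$, there is a nondeterministic ROBP of length $\ell=\lceil\beta^{-2}\rceil$ and width $\sum_jq_j$ whose acceptance probabilities $a_\pm$ under the biases $\pm\beta$ satisfy $a_+-a_-\ge4^{-b}/2$.*

*Proof.* Let $S$ be the number of ones. Choose an integer $a$ with $\theta=2\pi a/M\in[\beta/2,\beta]$, and put $z=\cos\frac\theta2+2i\beta\sin\frac\theta2$. The two expectations of $e^{i\theta S}$ are $e^{i\theta\ell/2}z^\ell$ and $e^{i\theta\ell/2}\bar z^\ell$. We have $|z|^\ell\ge1-\ell\theta^2/8\ge0.8$ and $\ell\arg z=(1+o(1))\ell\beta\theta$. So the expectations are at distance $2|z|^\ell|\sin(\ell\arg z)|\ge1/2$.

By the Chinese remainder theorem, $e^{i\theta S}=\prod_j\chi_j(S\bmod q_j)$ with $|\chi_j|=1$. Write each $\chi_j$ as a combination of four $[0,1]$-valued functions, with coefficients $\pm1,\pm i$. One of the $4^b$ resulting products has a gap of at least $4^{-b}/2$ between its two expectations. A $[0,1]$-valued function is an average of indicators. So there are sets $B_j\subseteq\mathbb Z_{q_j}$ such that the event "$S\bmod q_j\in B_j$ for all $j$" has at least this gap.

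The program guesses $j$, counts modulo $q_j$, and accepts if the result is outside $B_j$. If the gap has the wrong sign, negate all inputs. □

### 4.2 Amplification

*Proof of Theorem 1.1.* Let $\psi=(\sqrt5-1)/2$. Valiant [Val84] gives, for small $\Delta>0$, a read-once formula of depth $O(\log(1/\Delta))$ over binary AND and OR gates with the following property. On i.i.d. bits, it accepts with probability at least $0.9$ if their mean is at least $\psi+\Delta$, and at most $0.1$ if their mean is at most $\psi-\Delta$.

Take $\Delta=4^{-b}/12$. Independently replace each leaf by:

- the test of Lemma 4.1 on fresh coins, with probability $1/3$;
- the constant $1$, with probability $\psi-(a_++a_-)/6$;
- the constant $0$ otherwise.

The leaves then have mean $\psi\pm(a_+-a_-)/6$. By averaging, some fixed choice of replacements makes the two error probabilities sum to at most $0.2$.

The AND of two programs on consecutive blocks is their concatenation. Their OR needs one extra node per layer, to idle through the block that is not tested. So the width is $\sum_jq_j+O(b)$ and the length is $\ell\cdot2^{O(b)}$. □

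## 5 Coin Problem Lower Bound

Fix $\eta\in(0,\frac12)$ throughout this section.

### 5.1 Connections to green vertices are rarely fragile

To measure the size of clusters, we color some vertices green. A *colored network at scale $n\ge3$* is a finite loopless multigraph $H$ with edge probabilities $q_e\le1-\eta$. In it, each vertex $v$ is independently green with probability $1-e^{-d(v)/n}$, for some number $d(v)\in[\deg_H(v),\infty]$. Deleting vertices or lowering edge probabilities preserves this definition. Let $\Gamma$ be the set of green vertices, and set
$$r=\eta^{-1}\sqrt{2n\ln n}.$$

Fix a vertex $u$. Let $A$ be the event that the cluster of $u$ meets $\Gamma$. Let $N$ be the number of open edges pivotal for $A$, so that $N=0$ outside $A$.

We explore from $u$ using a queue of discovered vertices. In each round, remove a vertex from the queue and reveal its color. If it is green, stop. Otherwise reveal its unrevealed edges, and add the newly discovered vertices to the queue. Stop also if the queue is empty. This exploration determines $A$. We claim that, if $\Pr[A]>0$,
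$$\mathbb E[\tau\mid A]\le n,\qquad\text{and in all cases}\qquad \mathbb E\tau\le n.\tag{3}$$

To see this, fix $\omega$, and let $v_1,v_2,\dots$ be the order in which the cluster would be processed if nothing were green. Place consecutive intervals of lengths $d(v_1),d(v_2),\dots$ on the positive axis. The first green vertex is distributed as the one whose interval contains $X$, an exponential variable with mean $n$. In this coupling $\tau\le X$ and $A=\{X\le\sum_id(v_i)\}$. Conditioning $X$ to be small only lowers its mean, which proves (3).

**Lemma 5.1.** $\mathbb EN\le r\,(\Pr[A]+n^{-4})$.

*Proof.* Let $P=\Pr[A]$, and assume $P>0$. An unrevealed edge is independent of the outcome of the exploration. So by (1),
$$\mathbb E[h;A]=\sum_e\mathbb E[(\omega_e-q_e);A]=\sum_eq_e(1-q_e)\Pr[e\text{ is pivotal}]\ge\eta\,\mathbb EN.$$
By (2), (3) and Jensen's inequality conditioned on $A$,
$$\lambda\,\mathbb E[h\mid A]-\lambda^2n/8\le\ln(1/P)\quad\text{for all }\lambda>0.$$
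Optimizing $\lambda$ gives $\mathbb E[h\mid A]\le\sqrt{n\ln(1/P)/2}$.

Finally, $P\sqrt{\ln(1/P)}\le\sqrt{4\ln n}\,(P+n^{-4})$. This is immediate for $P\ge n^{-4}$, and for smaller $P$ the left side is increasing in $P$. □

Majority satisfies a similar first moment bound, but on rare inputs half of its variables are pivotal. The next lemma rules out such behavior for connections.

**Lemma 5.2.** $\mathbb EN^2\le6r^2(\Pr[A]+n^{-3})$.

*Proof.* Consider pairs $(D,e)$, where $D$ is a vertex set containing $u$ and $e$ is an edge with exactly one endpoint in $D$. Call the other endpoint $e^+$. Let $E_{D,e}$ be the event that $e$ is open, that $D$ is the cluster of $u$ in $\omega-e$, and that $D$ has no green vertex. Define $A_{D,e}$ and $N_{D,e}$ like $A$ and $N$, but for the vertex $e^+$ in the colored network $H-D$. They are independent of $E_{D,e}$.

An edge $e$ is open and pivotal exactly when $E_{D,e}\cap A_{D,e}$ holds for some $D$, and this $D$ is unique. On $A$, fix a simple open path from $u$ to $\Gamma$. It contains all the open pivotal edges. After crossing one of them, $e$, the path stays outside the corresponding $D$. So every later pivotal edge is counted by $N_{D,e}$. Therefore
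$$N=\sum_{(D,e)}1_{E_{D,e}}1_{A_{D,e}},\qquad\binom N2\le\sum_{(D,e)}1_{E_{D,e}}N_{D,e}.$$

If $E_{D,e}$ holds, the exploration cannot stop or leave $D$ before revealing $e$. Hence $\sum\Pr[E_{D,e}]\le\mathbb E\tau\le n$. Applying Lemma 5.1 in each $H-D$ and then in $H$ gives
$$\mathbb E\binom N2\le r\sum_{(D,e)}\Pr[E_{D,e}]\big(\Pr[A_{D,e}]+n^{-4}\big)\le r(\mathbb EN+n^{-3})\le r^2(\Pr[A]+2n^{-3}).$$
The lemma follows from $N^2=2\binom N2+N$. □

**Definition 5.3.** *Given $\omega$ and $\Gamma$, remove each edge of $\omega$ independently with probability $\delta$. A vertex $u$ is* $\delta$-fragile in $\omega$ *if the probability that its cluster then misses $\Gamma$ exceeds $1/4$.*

A vertex that is $\delta$-fragile in $\omega$ is also $\delta$-fragile in every subset of $\omega$.

**Lemma 5.4.** *In a colored network at scale $n$, for every edge $e$ and every $\delta\le1/2$,*
$$\Pr[e\text{ is a $\Gamma$-link with an endpoint that is $\delta$-fragile in }\omega-e]\le768\,\delta^2r^2\big(\Pr[e\text{ is a $\Gamma$-link}]+n^{-3}\big).$$

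*Proof.* First consider a single vertex $u$. Let $\omega^\rho$ be obtained from $\omega$ by removing each edge with probability $\rho$. Let $\pi$ be the conditional probability, given $(\omega,\Gamma)$, that $A$ fails in $\omega^\delta$. On $A$, Russo's formula gives
$$\pi=\int_0^\delta\frac{\mathbb E[N(\omega^\rho)\mid\omega,\Gamma]}{1-\rho}\,d\rho.$$
By Cauchy-Schwarz, $\mathbb E[\pi^2;A]\le4\delta\int_0^\delta\mathbb E[N(\omega^\rho)^2]\,d\rho$. Lemma 5.2 applies to $\omega^\rho$, in which $A$ is no more likely than in $\omega$. Markov's inequality now gives
$$\Pr[A\text{ and }\pi>1/4]\le384\,\delta^2r^2(\Pr[A]+n^{-3}).\tag{4}$$

Now let $e=uv$. Condition on the cluster $D$ of $v$ in $\omega-e$, and on its colors. The edge can be a link only if $D$ meets $\Gamma$ and $u\notin D$. In that case $H-D$ is a fresh colored network, and $e$ is a link exactly when $A$ holds for $u$ in $H-D$. The fragility of $u$ is also determined in $H-D$. Apply (4) there and average over $D$. Then exchange the roles of $u$ and $v$. □

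### 5.2 Some scale has few links

We color an $\eta$-network at scale $n$ by taking $d(v)=\deg(v)$ for $v\notin T$ and $d(v)=\infty$ for $v\in T$. Thus $T\subseteq\Gamma$. We write $\Pr_\rho$ and $\mathbb E_\rho$ when the edge probabilities are $(1-\rho)p_e$.

**Lemma 5.5.** *For every $\varepsilon>0$ there is $n_0=n_0(\varepsilon,\eta)$ with the following property. Every $\eta$-network with $m\ge1$ edges and $k\ge1$ terminals has a scale $n$ with $\max(3,1/\varepsilon)\le n\le n_0$, for which $\delta=(n\ln n)^{-1/2}$ is at most $\eta$ and*
$$\sum_e\Pr_\rho[e\text{ is a $\Gamma$-link}]\le\varepsilon\delta m+22\eta^{-2}\sqrt{km}\qquad\text{for all }\rho\in[0,\delta].$$

*Proof.***Step 1: expressing links through clusters.** This is the argument of [AKN87, GGR88, Hut20]. Let $q_e=(1-\rho)p_e$, where $\rho\le1/2$. For a cluster $K$, put
$$\varphi(K)=1-e^{-\sum_{v\in K}d(v)/n},\qquad h_\rho(K)=\sum_{e\text{ touches }K}(\omega_e-q_e).$$
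Here $\varphi(K)$ is the probability that $K$ meets $\Gamma$. Let $F=\sum_K\varphi(K)$. Merging clusters $K$ and $K'$ lowers $F$ by $\varphi(K)\varphi(K')$. So by (1),
$$q_e(1-q_e)\Pr_\rho[e\text{ is a $\Gamma$-link}]=-\mathbb E_\rho[F\cdot(\omega_e-q_e)].$$
If $e$ does not touch a vertex set $K$, then whether $K$ is a cluster is independent of $\omega_e$. Such sets contribute nothing on the right. Summing over $e$ gives
$$\frac{\eta^2}2\sum_e\Pr_\rho[e\text{ is a $\Gamma$-link}]\le\mathbb E_\rho\sum_K\varphi(K)\,|h_\rho(K)|.\tag{5}$$

Choose a vertex with probability proportional to its degree, independently of $\omega$. From now on, $\mathrm{vol}$ and $h_\rho$ without an argument refer to its cluster. A sum over clusters of positive volume then has expectation $2m\,\mathbb E_\rho[(\text{summand})/\mathrm{vol}]$.

Exploring a cluster, ignoring colors, reveals exactly the edges that touch it. Their number is at most its volume, so (2) applies. Splitting into dyadic ranges of volume, we get for every $U>0$
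$$\mathbb E_\rho\big[|h_\rho|/\mathrm{vol};\ \mathrm{vol}>U\big]\le\sum_{i\ge0}\frac{\sqrt{2^{i+1}U}}{2^iU}\le\frac5{\sqrt U}.\tag{6}$$

We have $\varphi(K)\le\min(1,\mathrm{vol}(K)/n)+1[K\text{ meets }T]$. Consider the second term. Clusters that meet $T$ and have volume at most $m/k$ contribute at most $k\sqrt{m/k}$ to (5), by (2). Larger ones contribute at most $10m\sqrt{k/m}$, by (6). Therefore
$$\sum_e\Pr_\rho[e\text{ is a $\Gamma$-link}]\le\frac{4m}{\eta^2}\,\mathbb E_\rho\frac{|h_\rho|}{\max(\mathrm{vol},n)}+\frac{22}{\eta^2}\sqrt{km}.\tag{7}$$

**Step 2: truncation.** Let $M\ge1$ and $L\ge M^2$ be large integers, to be chosen later. We consider the $L$ scales $n=2^j$ with $L<j\le2L$. For $L$ large, all of them satisfy $n\ge\max(3,1/\varepsilon)$ and $\delta\le\eta$. Put $U_n=M/\delta^2=Mn\ln n$, and define
$$Y=\frac{|h_0|}{\sqrt{\mathrm{vol}}},\qquad g(x)=\min\Big(\sqrt x,\frac1{\sqrt x}\Big),\qquad X_n=(Y+\sqrt M)\,g(\mathrm{vol}/n)\,1[\mathrm{vol}\le U_n].$$
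The variable $X_n$ is a function of the cluster and its edges, and its definition does not involve $\rho$.

If $\rho\le\delta$ and $\mathrm{vol}\le U_n$, then $|h_\rho|\le|h_0|+\delta\,\mathrm{vol}\le(Y+\sqrt M)\sqrt{\mathrm{vol}}$. Together with (6), this gives
$$\mathbb E_\rho\frac{|h_\rho|}{\max(\mathrm{vol},n)}\le\frac{\mathbb E_\rho X_n}{\sqrt n}+\frac{5\delta}{\sqrt M}.\tag{8}$$

**Step 3: choosing the scale.** All norms below are taken under $\Pr_0$. Each $U_n$ is at most $U^*=2^{4L}$. By (2), the range $2^{i-1}<\mathrm{vol}\le2^i$ contributes at most $4$ to $\mathbb E_0Y^4$. So $\mathbb E_0[Y^4;\mathrm{vol}\le U^*]\le20L$, and
$$\big\|(Y+\sqrt M)\,1[\mathrm{vol}\le U^*]\big\|_4\le4L^{1/4}.$$
Moreover, $\sum_{j\in\mathbb Z}g(x/2^j)^{8/7}\le7$ for every $x>0$. Hence $\sum_n\mathbb E_0X_n^{8/7}\le7(4L^{1/4})^{8/7}$. One of the $L$ scales therefore has
$$\|X_n\|_{8/7}\le28\,L^{-5/8}.$$
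Fix this $n$.

**Step 4: changing the edge probabilities.** The variable $X_n$ is determined by the first $\lfloor U_n\rfloor$ steps of the exploration of the cluster. Let $W$ be the likelihood ratio of $\Pr_\rho$ to $\Pr_0$ for these steps. Each step multiplies it by $1+x$, where $x$ has conditional mean zero and $|x|\le\delta/\eta\le1$. Since $(1+x)^8\le1+8x+256x^2$ in this range,
$$\mathbb E_0W^8\le e^{256\,\delta^2U_n/\eta^2}=e^{256M/\eta^2}.$$
By Hölder's inequality, $\mathbb E_\rho X_n=\mathbb E_0[WX_n]\le28\,e^{32M/\eta^2}L^{-5/8}$.

Also $n^{-1/2}=\delta\sqrt{\ln n}\le\delta\sqrt{2L}$. So the right side of (8) is at most
$$\delta\Big(40\,e^{32M/\eta^2}L^{-1/8}+5/\sqrt M\Big).$$
Choose first $M$ and then $L$ so that the bracket is at most $\varepsilon\eta^2/4$. The lemma follows from (7), with $n_0=2^{2L}$. □

### 5.3 From a constant gain to a better exponent

The next theorem is Theorem 1.3, with $c=\frac12-\gamma$.

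**Theorem 5.6.** *There are $\gamma\in[0.4,0.5)$ and $B<\infty$, depending only on $\eta$, such that $\Lambda(G,T)\le B\,k^{1-\gamma}m^\gamma$ for every $\eta$-network with $m$ edges and $k$ terminals.*

*Proof.* We choose the constants in the following order.

1. Let $C_1=18432/\eta^2$, and choose $\varepsilon>0$ with $(C_1\varepsilon)^{0.4}\le1/64$.
2. Take $n_0$ from Lemma 5.5, and put $\delta_*=(n_0\ln n_0)^{-1/2}$.
3. Choose $\gamma\in[0.4,0.5)$ with $\delta_*^{2\gamma-1}\le2$.
4. Choose $B\ge1$ with $22\eta^{-2}/\sqrt B\le\varepsilon\delta_*$.

Fix an arbitrary $m^*$. Let $\alpha^*$ be the least constant such that $\Lambda\le\alpha^*k^{1-\gamma}m^\gamma$ for all $\eta$-networks with at most $m^*$ edges. It is finite because $\Lambda\le m$, and $\Lambda=0$ when $k=0$. We show that $\alpha^*\le\max(B,\alpha^*/2)$. This implies $\alpha^*\le B$ and proves the theorem.

Take a network with $m\le m^*$ edges and $k\ge1$ terminals. If $m\le Bk$, then $\Lambda\le m\le Bk^{1-\gamma}m^\gamma$. So assume $m>Bk$. Lemma 5.5 gives a scale $n$ and a value $\delta\ge\delta_*$ with
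$$\sum_e\Pr_\rho[e\text{ is a $\Gamma$-link}]\le2\varepsilon\delta m\qquad(0\le\rho\le\delta).\tag{9}$$
Note also that $n^{-3}\le\varepsilon\delta$ and $r^2\delta^2=2/\eta^2$.

**The candidates.** Sample $\omega$ with the probabilities $p_e$, and sample $\Gamma$ at scale $n$. For $j\ge0$, put $\delta_j=2^{-j}\delta$. Let $R_j$ contain each edge independently with probability $\delta_j$, independently of $(\omega,\Gamma)$. Put $\omega_j=\omega\setminus R_j$.

Let $Q_j$ consist of the edges $e\in R_j$ such that:

- $e$ is a $\Gamma$-link in $\omega_j$; and
- if $j\ge1$, some endpoint of $e$ is $\delta_{j-1}$-fragile in $\omega_j$.

Given $e\in R_j$, the set $\omega_j$ is distributed as $\omega-e$ under $\Pr_{\delta_j}$. By (9), $\mathbb E|Q_0|\le2\varepsilon\delta^2m$. For $j\ge1$, Lemma 5.4 and (9) give
$$\mathbb E|Q_j|\le\delta_j\cdot768\,(2\delta_j)^2r^2\cdot3\varepsilon\delta m.$$
So for all $j\ge0$,
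$$\mathbb E|Q_j|\le C_1\varepsilon\,8^{-j}\delta^2m.\tag{10}$$

**The candidates contain few $T$-links.** The set $Q_j$ is determined by $\Gamma$, $R_j$ and the states of the edges outside $R_j$. Condition on these, and on the states of the edges in $R_j\setminus Q_j$. The edges of $Q_j$ are still independent, with probabilities $p_e$. By Observation 3.3, the definition of $\alpha^*$, Jensen's inequality and (10),
$$\mathbb E[\text{number of $T$-links of $\omega$ in }Q_j]\le\alpha^*k^{1-\gamma}\big(C_1\varepsilon\,8^{-j}\delta^2m\big)^\gamma.\tag{11}$$

**Every $T$-link is a candidate with good probability.** Fix $(\omega,\Gamma)$ and a $T$-link $e$. Since $T\subseteq\Gamma$, both endpoints of $e$ are connected to $\Gamma$ in $\omega-e$. Define the *class* of $e$ as the least $j\ge0$ such that neither endpoint is $\delta_j$-fragile in $\omega-e$. It exists because the graph is finite and $\delta_j\to0$.

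Let $e$ have class $j$. With probability at least $\delta_j/2$ over $R_j$, we have $e\in R_j$ and both endpoints remain connected to $\Gamma$ in $\omega_j$. In that case $\omega_j\subseteq\omega-e$, so the endpoints lie in different clusters, and $e$ is a $\Gamma$-link in $\omega_j$. If $j\ge1$, some endpoint is $\delta_{j-1}$-fragile in $\omega-e$, and hence also in $\omega_j$. Thus $e\in Q_j$.

It follows that the expected number of $T$-links of class $j$ is at most $2/\delta_j$ times the left side of (11). Summing over the classes,
$$\Lambda(G,T)\le\alpha^*k^{1-\gamma}m^\gamma\cdot2\,(C_1\varepsilon)^\gamma\,\delta^{2\gamma-1}\sum_{j\ge0}2^{(1-3\gamma)j}.$$
The series is at most $8$, because $\gamma\ge0.4$. The factor after the dot is therefore at most $2\cdot\frac1{64}\cdot2\cdot8=\frac12$, as required. □

### 5.4 Reducing contact networks to percolation

*Proof of Theorem 1.2.* Let the input bits have mean $\frac12+\theta$, with $|\theta|\le1/4$. The edges of a read-once network are then independent, each open with probability $\frac12+\theta$ or $\frac12-\theta$. So, after deleting loops, it is a $\frac14$-network with $T=\{s,t\}$.

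By (1) and Theorem 1.3, the derivative of its acceptance probability in $\theta$ is at most $\Lambda(G,T)=O(m^{1/2-c})$ in absolute value. That probability must change by $1/3$ between $\theta=-\beta$ and $\theta=\beta$. Hence $m=\Omega(\beta^{-1/(1/2-c)})$, which is $\Omega(\beta^{-2-c})$. □

## References

[AKN87] M. Aizenman, H. Kesten, and C. M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, 111, 1987.

[BGW20] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[BGZ21] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021.

[BKS99] I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90, 1999.

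[Bop85] R. B. Boppana. Amplification of probabilistic Boolean formulas. In *FOCS*, 1985.

[BV10] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

[CCFS86] J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer. Finite-size scaling and correlation lengths for disordered systems. *Physical Review Letters*, 57, 1986.

[Cer15] R. Cerf. A lower bound on the two-arms exponent for critical percolation on the lattice. *Annals of Probability*, 43, 2015.

[DM23] V. Dewan and S. Muirhead. Upper bounds on the one-arm exponent for dependent percolation models. *Probability Theory and Related Fields*, 185, 2023.

[DZ92] M. Dubiner and U. Zwick. Amplification and percolation. In *FOCS*, 1992.

[DZ97] M. Dubiner and U. Zwick. Amplification by read-once formulas. *SIAM Journal on Computing*, 26, 1997.

[GGR88] A. Gandolfi, G. Grimmett, and L. Russo. On the uniqueness of the infinite cluster in the percolation model. *Communications in Mathematical Physics*, 114, 1988.

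[Gri99] G. Grimmett. *Percolation*. Springer, second edition, 1999.

[Hås98] J. Håstad. The shrinkage exponent of de Morgan formulas is 2. *SIAM Journal on Computing*, 27, 1998.

[Hut20] T. Hutchcroft. Locality of the critical probability for transitive graphs of exponential growth. *Annals of Probability*, 48, 2020.

[Kes81] H. Kesten. Analyticity properties and power law estimates of functions in percolation theory. *Journal of Statistical Physics*, 25, 1981.

[KK13] N. Keller and G. Kindler. Quantitative relation between noise sensitivity and influences. *Combinatorica*, 33, 2013.

[MS56] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[New86] C. M. Newman. Some critical exponent inequalities for percolation. *Journal of Statistical Physics*, 45, 1986.

[OS07] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37, 2007.

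[ST97] R. K. Sinha and J. S. Thathachar. Efficient oblivious branching programs for threshold and mod functions. *Journal of Computer and System Sciences*, 55, 1997.

[Sub61] B. A. Subbotovskaya. Realizations of linear functions by formulas using ∨, &, −. *Doklady Akademii Nauk SSSR*, 136, 1961.

[Val84] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

## A Proofs of the Corollaries

### A.1 Influences and Noise Sensitivity

*Proof of Corollary 1.4.* Let $Q$ consist of the $j$ most influential edges. Condition on all the other edges, and apply Observation 3.3 and Theorem 1.3. This gives $\sum_{e\in Q}\mathrm{Inf}_e=O(j^{1/2-c})$. So the $j$-th largest influence is $O(j^{-1/2-c})$. Since $(\frac12+c)(2-c)>1$, the sum $\sum_e\mathrm{Inf}_e^{2-c}$ is bounded.

In particular, $\sum_e\mathrm{Inf}_e^2=O(\max_e\mathrm{Inf}_e^{\,c})$. At a fixed $p$, any sequence of events with $\sum_e\mathrm{Inf}_e^2\to0$ is noise sensitive, by [BKS99] for $p=1/2$ and by [KK13] in general.

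Conversely, the first level of the Fourier expansion of an increasing event shows that the covariance under noise $\epsilon$ is at least $(1-\epsilon)p(1-p)\max_e\mathrm{Inf}_e^2$. □

### A.2 Percolation on $\mathbb Z^d$

*Proof of Corollary 1.5.* Part 2 follows from Theorem 1.3 and (1), after contracting each of the two vertex sets to a terminal.

For the other parts, let $\mathcal B$ be a large box. Make each of its vertices a terminal independently with probability $1-e^{-1/n}\le1/n$. Theorem 1.3 and Jensen's inequality give
$$\mathbb E[\text{number of $T$-links in }\mathcal B]\le C|\mathcal B|\,n^{-1/2-c}.\tag{12}$$

**Part 1.** Take an edge at distance more than $n$ from the boundary of $\mathcal B$. If the event holds for it in $\mathbb Z^d$, then it also holds inside $\mathcal B$. The edge is then a $T$-link with probability at least $(1-e^{-1})^2$. All edges of $\mathbb Z^d$ are equivalent by symmetry, so the claim follows from (12) as $\mathcal B$ grows.

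**Part 3.** Fix $\eta$, and work on $[\eta,1-\eta]$. Define
$$\kappa_n(p)=\mathbb E_p\big[e^{-|K_0|/n}/|K_0|\big],\qquad G_n=\kappa_{2n}-\kappa_n .$$
Then $\kappa=\kappa_1+\sum_{j\ge0}G_{2^j}$ pointwise. We bound the first and third derivatives of $G_n$, and interpolate.

The expected number of clusters of $\mathcal B$ that meet $T$, divided by $|\mathcal B|$, tends to $\kappa-\kappa_n$ as $\mathcal B$ grows. By (1), the derivative of this expected number is minus the left side of (12). So $\kappa-\kappa_n$ is Lipschitz with constant $O(n^{-1/2-c})$, and so is $G_n$.

Next, $G_n=\mathbb E_p\,w(|K_0|)$ with $w(s)=\int_{1/(2n)}^{1/n}e^{-sx}\,dx$. Summing by parts,
$$G_n(p)=\sum_{s\ge1}\big(w(s)-w(s+1)\big)\Pr_p[|K_0|\le s],\qquad0\le w(s)-w(s+1)\le n^{-2}e^{-s/(2n)}.$$
The event $|K_0|\le s$ is decided by revealing at most $2ds$ edges. Its probability is therefore that of an event on $2ds$ i.i.d. bits, namely the successive answers.

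The $i$-th derivative of such a probability is $i!$ times the correlation of the event with the $i$-th elementary symmetric polynomial in the variables $(x_l-p)/(p(1-p))$. By Cauchy-Schwarz it is $O(s^{i/2})$ for $i\le3$. So we may differentiate the series term by term three times, and $|G_n'''|=O(\sqrt n)$. The same argument shows that $\kappa_1$ is $C^2$.

Finally, let $\ell=(\frac12-\eta)\,n^{-1/2-c/2}$. For each $p$ in our interval, at least one of $p\pm\ell$ lies in it as well. Taylor's formula for $G_n'$ gives
$$|G_n''(p)|\le\frac2\ell\sup|G_n'|+\frac\ell2\sup|G_n'''|=O(n^{-c/2}).$$
Thus the first and second derivatives of $\sum_jG_{2^j}$ converge uniformly, and $\kappa$ is $C^2$ on $[\eta,1-\eta]$. Since $\eta$ was arbitrary, $\kappa$ is $C^2$ on $(0,1)$. □
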